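# Two-way compression in distributed learning: nearly tight bit bounds for approximate $\ell_\infty$ regression with many workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient compression reduces the traffic from workers to a master. This paper asks how far communication can be reduced when the master's messages are also counted, separately on each link. We consider $\ell_\infty$ regression in $d$ variables with rows split among $m\le d^{\log_2 d}$ workers. The data have polynomially many rows per worker, $O(\log d)$-bit entries and polynomial conditioning. For $m\ge d^5$, every randomized protocol that attains a constant-factor approximation exchanges $\tilde\Omega(md^{5/4})$ bits, whatever its compression scheme and number of rounds. Conversely, for fixed $\varepsilon>0$, stale iterates and unbiased sketches give a $(1+\varepsilon)$-approximation, up to an inverse-polynomial additive error, with $\tilde O(md^{5/4})+\mathrm{poly}(d)$ bits. The exponent $5/4$ is therefore exact once $m$ is a sufficiently large polynomial in $d$. The lower bound also holds for linear feasibility and for a smooth, strongly convex, ill-conditioned empirical risk.

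## 1. Introduction

Many learning problems ask for a minimizer of
$$f(x)=\sum_{i=1}^m f_i(x),\qquad x\in\mathbb R^d,\tag{1.1}$$
where $f_i$ is defined by the data of worker $i$. In a master-worker architecture, the master sends iterates and the workers return gradients. Khirirat, Feyzmahdavian and Johansson [1] analyzed such methods when the gradients are stale and pass through unbiased random quantizers. Their bit counts cover the worker-to-master direction, and they left compression of the opposite direction for future work.

With many workers, the natural target is $\tilde O(d)$ bits per worker over the whole run, plus an overhead that does not grow with $m$. This amounts to a few vectors in each direction. The target is attainable for least squares [2]. We study it for data $(a_{ij},b_{ij})\in\mathbb R^d\times\mathbb R$, held by worker $i$, and the problem
$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad F(x)=\max_{i,j}\,|\langle a_{ij},x\rangle-b_{ij}|.\tag{1.2}$$
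This is a linear program. Bringing $F$ below a threshold can also be written as a smooth problem of the form (1.1).

In the worker-to-master direction alone, the target is easy to reach. A cutting-plane method needs $\tilde O(d)$ iterations. In each one, the workers report their largest residuals and a single worker sends a row, so the workers send $\tilde O(md+d^2)$ bits. However, delivering the query points to all workers takes $\tilde O(md^2)$ bits. The question is how much of this cost compression can remove.

**Contributions.** Under the data assumptions of Section 2 and for $d^5\le m\le d^{\log_2d}$, we prove that a constant-factor approximation of (1.2) requires $\tilde\Omega(md^{5/4})$ bits. The bound holds for all interactive randomized protocols, and it extends to a smooth and strongly convex instance of (1.1). Hence no compression scheme reaches $\tilde O(d)$ bits per worker in both directions. We also give a protocol for (1.2) with fixed relative accuracy and cost $\tilde O(md^{5/4})+\mathrm{poly}(d)$. The two bounds match up to logarithmic factors when $m$ is a sufficiently large polynomial in $d$.

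**Related work.** The bit complexity of convex optimization goes back to Tsitsiklis and Luo [3]. For point-to-point links, the lower bounds in [2,4,5] have an $m$-dependent term of order $md$, up to precision factors. Ghadiri et al. [2] obtain $\tilde O(md+d^2)$ bits for constant-accuracy $\ell_p$ regression with $1\le p\le2$, and $\tilde O(md^{3/2}+d^2)$ bits for solving well-conditioned linear programs to high accuracy. An $\Omega(md^2)$ bound is known when each matrix entry is a sum of shares held by different workers [6]. For data split by rows, we know of no earlier lower bound whose cost per worker is polynomially larger than $d$ when $m$ is large. The lower bounds in [7,8] restrict the algorithms or the compressors. A recent method with two-way compression is given in [9].

Our lower bound hides the links of a chain, in the style of Nesterov [10], among random workers, as in [11]. Hiding each link in a long list follows pointer-chasing arguments [12]. The central inequality adapts Razborov's argument for set disjointness [13] to products of Gaussian matrices. It is related to subspace sampling [14] and to the gap-Hamming bound [15]. We also use the Maurey–Pisier rotation [16]. The upper bound follows the plan of Carmon, Jambulapati, Jin and Sidford [17], who combine sketches, rejection sampling and slowly moving iterates to save running time. It also uses Monteiro–Svaiter acceleration [18], ellipsoidal preconditioning as in [19], and Clarkson-type sampling [20]. The additional difficulty here is that the workers cannot afford to learn a common metric.

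## 2. Notations and Assumptions

We write $[a,b]$ for a range of integers when it indexes a family. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The standard Gaussian measure on any Euclidean space is $\gamma$, and $\mathrm{KL}$ is relative entropy. A *frame* is a matrix with orthonormal columns. We set $\ell=\lceil\log_2d\rceil$, and $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\ell$. Asymptotic statements refer to $d\to\infty$ with $c,\alpha,\varepsilon$ fixed.

**Definition 2.1.** In one *step* of a protocol, the master selects a worker, sends it one bit and receives one bit. A worker sees only its own data and its own link. All parties have unlimited computing power and shared randomness, and the master produces the output. The *cost* is the worst-case number of steps.

Up to a constant factor, this is the number of bits in the coordinator model [2]. The number of rounds is not restricted.

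**Assumption 2.2.** For a fixed positive integer $c$:

1. There are $m\le d^\ell$ workers, each with at most $d^c$ rows.
2. All data entries are integer multiples of $2^{-c\ell}$ and at most $d^c$ in absolute value.
3. $\|x\|\le d^c\max_{i,j}|\langle a_{ij},x\rangle|$ for every $x$.

We call $x$ an *$\alpha$-approximate solution* if $F(x)\le\alpha F^\star+d^{-c}$, where $F^\star=\min F$.

Besides standard tail, net, random projection and uniform convergence bounds [21], we use the following facts.

**(G1)** By Cauchy–Schwarz, $P(\mathcal A)^2\le\chi P'(\mathcal A)$, where $\chi=\int(dP/dP')^2dP'$. For $N(\mu,s^2I)$ and $N(\mu',s^2I)$, we have $\chi=\exp(\|\mu-\mu'\|^2/s^2)$. For $N(0,\Sigma)$ and $N(0,\Sigma')$, we have $\chi=\prod_j(1-\delta_j^2)^{-1/2}$, where $1+\delta_j\in(0,2)$ are the eigenvalues of $\Sigma'^{-1}\Sigma$.

**(G2)** If $\gamma(\mathcal A)\ge1/2$, then $\gamma\{x:\operatorname{dist}(x,\mathcal A)>t\}\le e^{-t^2/2}$.

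**(G3)** Every probability measure $\rho$ has a coupling $(x,\hat x)$ with $\gamma$ whose expected squared Euclidean distance is at most $2\,\mathrm{KL}(\rho\|\gamma)$ [22].

**(G4)** Let $\Xi\in\mathbb R^{k\times\nu}$ have law $\rho$, and let $\rho_W$ be the law of $\Xi W$ for a fixed $\nu\times k$ frame $W$. If $W$ is random and $\mathbf E\,WW^T\preceq\kappa I$, then
$$\mathbf E\,\mathrm{KL}(\rho_W\|\gamma)\le\kappa\,\mathrm{KL}(\rho\|\gamma).$$
This is the entropy form of the Brascamp–Lieb inequality [23]. It also follows by multiplying the optimal drift in the entropy formula of [24] by $W$.

**(G5)** Let $\Xi\in\mathbb R^{r\times\nu}$ be standard Gaussian, with $r<\nu-k$. Obtain $\Xi^\circ$ by setting $k$ columns to zero and multiplying on the right by an independent uniform orthogonal matrix. By the Wishart density formula [25], the law of $\Xi^\circ$ has density
$$c_0\det(\Xi\Xi^T)^{-k/2},\qquad c_0=\mathbf E\det(\Xi^\circ\Xi^{\circ T})^{k/2}\in[1,\nu^{rk/2}],$$
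with respect to $\gamma$. Here $\det(\Xi\Xi^T)$ is a product of independent chi-square variables with $\nu,\dots,\nu-r+1$ degrees of freedom. The same holds for $\Xi^\circ$ with $\nu-k$ in place of $\nu$. For integers $0<s<\mu/2$, we have $\mathbf E(\chi^2_\mu)^{-s}\le(\mu-2s)^{-s}$.

## 3. Lower Bound for Two-Way Compression

We begin with the main result.

**Theorem 3.1.** *Consider problem (1.2) under Assumption 2.2 with $c\ge31$, and fix $\alpha\ge1$. Let $d$ be sufficiently large and $m\ge d^5$. Every protocol that outputs an $\alpha$-approximate solution with probability at least $2/3$ on each such instance has cost at least*
$$\frac{m\,d^{5/4}}{2\ell^7}.$$

*Proof.* See Appendix C. ∎

In particular, if the workers send $\tilde O(d)$ bits each, then the master must send them $\tilde\Omega(d^{5/4})$ bits each on average. The result extends to empirical risk minimization with linear models.

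**Corollary 3.2.** *Under the conditions on the data, $d$ and $m$ in Theorem 3.1, the same lower bound holds for each of the following tasks.*

1. *Given that $F^\star\le1/2$, find $x$ with $F(x)\le1$.*
2. *Find $x$ with $f(x)\le\min f+1$ in (1.1), where*
$$f_i(x)=\sum_j\big(|\langle a_{ij},x\rangle-b_{ij}|-1\big)_+^2+\frac{\|x\|^2}{2md^3}.$$

*Proof.* See Appendix D. ∎

In the second task, each $f_i$ is convex with a $d^{O(1)}$-Lipschitz gradient, and $f$ is $d^{-3}$-strongly convex.

### 3.1. The hard instance

We number the workers $0,\dots,m$. The additional worker is absorbed by the factor $2$ in Theorem 3.1. Set
$$k=\lfloor d^{1/4}/\ell^6\rfloor,\quad k'=2k\ell^2,\quad K=k'\ell,\quad n=\lfloor d/\ell^4\rfloor,\quad p=d-n,\quad N=d^{30},$$
$$\sigma_0=\sqrt k\,\ell^4,\quad\theta=\frac1{32\sigma_0},\quad u=\frac{\sin^2\theta}2,\quad T_0=\frac{kd}{\sqrt\ell},\quad T_1=k^2d\ell^3.$$
These parameters satisfy
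$$uK=o(1),\qquad K^3\ell^2=o(un),\qquad T_1\le d^{3/2},\qquad T_1=o(n/\theta^4).\tag{3.1}$$
All draws below are independent.

*Keys.* Draw standard Gaussian vectors $\tilde e_1,\dots,\tilde e_{K+1}\in\mathbb R^n$. Let $e_1,\dots,e_{K+1}$ be their Gram–Schmidt orthonormalization.

*Matrices.* Draw a standard Gaussian $A\in\mathbb R^{p\times n}$. For $i\in[1,m]$, draw standard Gaussian $E_i\in\mathbb R^{n\times p}$ and $B_i,G_i\in\mathbb R^{n\times n}$. Define
$$C_i=B_i-k^{-1/2}E_iA,\qquad z_{i,r}(\varphi)=(\sin\varphi\,B_i+\cos\varphi\,G_i)e_r.$$

*Lists.* For $i\in[1,m]$, draw two lists $\mathcal L_i$ and $\mathcal L_i'$, each of $N$ standard Gaussian vectors in $\mathbb R^n$.

*Planting.* For each *stage* $r\in[1,K]$, draw uniform indices $i_r,i_r'\in[1,m]$ and standard Gaussian $g_r\in\mathbb R^n$ and $\xi_r\in\mathbb R$. Put
$$v_r=\frac{z_{i_r,r}(\theta)+g_r}{\sqrt2},\qquad h_r=(I-e_re_r^T)\frac{B_{i_r}^Tv_r}{\|v_r\|}+\xi_re_r,\qquad w_r=\sqrt{1-u}\,h_r+\sqrt u\,\tilde e_{r+1}.$$
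Overwrite a uniformly chosen entry of $\mathcal L_{i_r}$ by $v_r$, and one of $\mathcal L'_{i_r'}$ by $w_r$. Note that $v_r$ equals $\sqrt u\,B_{i_r}e_r$ plus independent $N(0,(1-u)I)$ noise. Also, $h_r$ is standard Gaussian and independent of the keys, so $w_r$ is standard Gaussian given $e_1,\dots,e_r$.

*Rows.* Write $x=(y,s)\in\mathbb R^n\times\mathbb R^p$. Worker $0$ holds the residual $K(\langle e_1,y\rangle-1)$ and the $p$ coordinates of $d^2(s-Ay)$. Worker $i\ge1$ holds the residuals
$$n^{-1/2}\langle q,\,C_iy+k^{-1/2}E_is\rangle\quad(q\in\mathcal L_i),\qquad\langle w,y\rangle\quad(w\in\mathcal L_i').$$
Each worker rounds its coefficients to multiples of $2^{-10\ell}$.

When $s=Ay$, the first type of residual is $n^{-1/2}\langle q,B_iy\rangle$. The two planted rows of stage $r$ then force $\langle e_r,y\rangle\approx\langle e_{r+1},y\rangle$.

**Lemma 3.3.** *Fix a constant $C>0$. With probability $1-o(1)$, the instance satisfies Assumption 2.2 with $c=31$, and some $x^\circ$ with $\|x^\circ\|\le d$ has $F(x^\circ)=O(\sqrt K\ell)$, with an absolute implied constant. Moreover, every $x=(y,s)$ with $F(x)\le C\sqrt K\ell$ satisfies*
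$$\langle e_{K+1},y\rangle>\|y\|/K.\tag{3.2}$$

*Proof.* See Appendix A. ∎

### 3.2. The cost of testing a worker

The planted vector $v_r$ stands out from its list through a weak correlation with $B_{i_r}e_r$. We will show that, in each stage, a successful protocol must learn something about $B_ie_r$ for a constant fraction of the workers. Neither end of link $i$ knows $B_i=C_i+k^{-1/2}E_iA$. The next result shows that a short conversation cannot locate many directions in which this matrix is large.

**Proposition 3.4.** *Let $A\in\mathbb R^{p\times n}$, $E\in\mathbb R^{n\times p}$ and $\tilde B\in\mathbb R^{n\times n}$ be independent and standard Gaussian. Fix an $n\times k'$ frame $Y$, a matrix $B_0$, and a symmetric matrix $D$ with eigenvalues between $\cos\theta$ and $1$, at most $k'$ of which differ from $1$. One party holds $A$. The other holds $E$ and*
$$C=B_0+\tilde BD-k^{-1/2}EA.$$
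*After a deterministic protocol with at most $T_0$ steps, the second party chooses an $n\times k'$ frame $Q$. For large $d$, the following event has probability at most $e^{-k^2}$: the bounds $\|A\|,\|E\|\le3\sqrt p$ and $\|\tilde B\|\le6\sqrt n$ hold, and $Q^T\tilde BY$ has at least $k'/\ell$ singular values of size at least $\sigma_0$.*

*Proof.* See Appendix B. ∎

## 4. A Matching Protocol with Stale Iterates and Sketches

We now show that the exponent in Theorem 3.1 cannot be increased.

**Theorem 4.1.** *Consider problem (1.2) under Assumption 2.2, and fix $\varepsilon\in(0,1)$. There is a protocol of cost*
$$\tilde O(md^{5/4})+d^{O(1)}$$
*that outputs a $(1+\varepsilon)$-approximate solution with probability $1-o(1)$.*

*Proof.* See Appendix G. ∎

**Corollary 4.2.** *Fix $c\ge31$ and $\alpha>1$. There is a constant $c'$ such that, for $d^{c'}\le m\le d^\ell$, the optimal cost of finding an $\alpha$-approximate solution with probability $2/3$ under Assumption 2.2 is $\tilde\Theta(md^{5/4})$.*

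*Proof.* Combine Theorems 3.1 and 4.1. ∎

By John's theorem, worker $i$ can compute a $d\times d$ matrix $P_i$ such that, for all $\Delta$,
$$\max_j|\langle a_{ij},\Delta\rangle|\le\|P_i\Delta\|\le\sqrt d\,\max_j|\langle a_{ij},\Delta\rangle|.\tag{4.1}$$
Thus $a_{ij}=P_i^T\phi_{ij}$ with $\|\phi_{ij}\|\le1$. The worker draws a $b\times d$ matrix $S_i$ with independent $N(0,1/b)$ entries, where $b=\lceil d^{1/4}\rceil$, and sends $S_iP_i$ to the master.

Each worker stores a stale iterate $x^{(i)}$. At a new point $x$, the master normally sends only the $b$ numbers $S_iP_i(x-x^{(i)})$. Their inner product with $S_i\phi_{ij}$ is an unbiased estimate of the change in residual $j$. The full point is sent when this estimate would be too noisy. Two lemmas keep such transmissions rare. The first provides a metric, which only the master needs to know.

**Lemma 4.3.** *Under Assumption 2.2, a protocol of cost $\tilde O(md)+d^{O(1)}$ gives the master a matrix $H\succeq d^{-2c}I$ such that, with probability $1-o(1)$, every $\Delta$ satisfies*
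$$\max_{i,j}|\langle a_{ij},\Delta\rangle|\le\|\Delta\|_H\le\tilde O(\sqrt d)\max_{i,j}|\langle a_{ij},\Delta\rangle|,\tag{4.2}$$
$$\frac1m\sum_{i=1}^m\min\{1,\|P_i\Delta\|\}\le\|\Delta\|_H+\frac1d,\tag{4.3}$$
*where $\|\Delta\|_H^2=\Delta^TH\Delta$.*

*Proof.* See Appendix E. ∎

The second provides an accelerated method whose queries move little, apart from a few jumps.

**Lemma 4.4.** *Fix $\varepsilon>0$ and let $L,R\ge2$. Let $f$ be convex with $L$-Lipschitz gradient in a Euclidean norm. Suppose that a minimizer $x^\star$ satisfies $\|x_0-x^\star\|\le R$ and $f(x_0)-f(x^\star)\le2$. There is a method that, given gradients with errors of norm at most a suitable $\xi=(LR)^{-O(1)}$, finds $x$ with $f(x)\le f(x^\star)+\varepsilon$. Its queries lie within $O(R)$ of $x_0$ and form $O(\sqrt R)$ consecutive groups of size $O(LR)$. The distances between successive queries in the same group, summed over all groups, total $O(R^{3/4}\log(LR))$.*

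*Proof.* See Appendix F. ∎

We will have $R=\tilde O(\sqrt d)$, so the movement is $\tilde O(d^{3/8})$. A sketch tolerates a displacement of about $\sqrt b\approx d^{1/8}$. An average worker therefore receives $\tilde O(d^{1/4})$ full points, which costs about as much as uploading its sketch.

## 5. Conclusions and Future Work

Under Assumption 2.2 and with sufficiently many workers, constant-factor $\ell_\infty$ regression costs $\tilde\Theta(d^{5/4})$ bits per worker when both directions are counted. It is thus polynomially more expensive than least squares, and than the same problem with free messages from the master.

Several questions remain. The upper bound covers fixed relative accuracy in (1.2); we do not prove a matching bound for high-accuracy linear programming or for general sums (1.1). The hard instances are dense and have very many rows, and we have not optimized the polynomial or logarithmic factors. The role of data sparsity, which is central in [1], is also left open.

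## Appendix A. Proof of Lemma 3.3

With probability $1-o(1)$, the following standard bounds hold together:

- The $2K$ planted indices are distinct.
- $\|A\|,\|E_i\|\le3\sqrt p$ and $\|B_i\|,\|G_i\|\le3\sqrt n$ for all $i$.
- All list vectors have norm between $\sqrt n/2$ and $2\sqrt n$.
- Every unplanted list $\mathcal L_i'$ satisfies $N^{-1}\sum_www^T\succeq I/4$.

Let $F_0$ be the objective before rounding. The rows with zero offset give
$$\|y\|\le2F_0(x),\qquad\|s-Ay\|\le d^{-3/2}F_0(x),\qquad\|x\|\le10\sqrt d\,F_0(x).$$
All coefficients are at most $d^3$, and rounding changes each residual by at most $d^{-9}(\|x\|+1)$. Hence Assumption 2.2 holds and $|F-F_0|\le F_0/2+1$. It suffices to prove the remaining claims for $F_0$.

Put $a=\sqrt{un}$. By construction,
$$\frac{B_{i_r}^Tv_r}{\|v_r\|}=h_r+a_re_r,\qquad a_r=\frac{\langle v_r,B_{i_r}e_r\rangle}{\|v_r\|}-\xi_r.$$
Given $v_r$, the vector $B_{i_r}e_r$ has law $N(\sqrt u\,v_r,(1-u)I)$. Thus, with probability $1-o(1)$, every $r$ satisfies
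$$a_r=a+O(\ell),\qquad\|\sqrt u\,\tilde e_{r+1}-ae_{r+1}\|=O\big(\sqrt u(\sqrt K+\ell)\big)=o(1).$$
Up to factors between $1/2$ and $2$, and errors $O(\|y\|+\sqrt p\,\|s-Ay\|)$, the planted residuals of stage $r$ are therefore
$$\langle h_r,y\rangle+a_r\langle e_r,y\rangle\qquad\text{and}\qquad\sqrt{1-u}\,\langle h_r,y\rangle+a\langle e_{r+1},y\rangle.\tag{A.1}$$

To construct $x^\circ$, let $c_r=(1-u)^{(r-1)/2}$ and
$$y^\circ=\sum_{r=1}^{K+1}c_re_r-\frac an\sum_{r=1}^Kc_rh_r,\qquad s^\circ=Ay^\circ.$$
Given the keys and distinct indices, the $h_r$ are independent standard Gaussian vectors. With probability $1-o(1)$, we get $\|y^\circ\|=O(\sqrt K)$ and, for all $r$,
$$\langle h_r,y^\circ\rangle=-ac_r+O(\sqrt K\ell),\qquad a\langle e_r,y^\circ\rangle=ac_r+O(\sqrt K\ell).$$
Both expressions in (A.1) are then $O(\sqrt K\ell)$, as are the residuals of worker $0$. Every unplanted residual is conditionally centered Gaussian with variance $O(K)$, and there are $e^{O(\ell^2)}$ of them. Hence $F_0(x^\circ)=O(\sqrt K\ell)$ with probability $1-o(1)$. This also gives $\|x^\circ\|\le d$.

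Conversely, suppose $F_0(x)=O(\sqrt K\ell)$. Then $\langle e_1,y\rangle=1+o(1)$. Eliminating $\langle h_r,y\rangle$ from (A.1) yields
$$\langle e_{r+1},y\rangle=\big(1+O(u+\ell/a)\big)\langle e_r,y\rangle+O(\sqrt K\ell/a).$$
By (3.1), iterating gives $\langle e_{K+1},y\rangle=1+o(1)$. Since $\|y\|=O(\sqrt K\ell)=o(K)$, (3.2) follows. ∎

## Appendix B. Proof of Proposition 3.4

We first show that separate restrictions on two Gaussian matrices, unless they are very severe, cannot hold their product away from the peak of a Gaussian weight.

**Lemma B.1.** *Let $\delta=10^{-6}$, and let $X,Z\in\mathbb R^{k\times p}$ be independent and standard Gaussian. For a fixed matrix $M_0$, put $M=M_0+k^{-1/2}XZ^T$ and $\omega(M)=e^{-\|M\|_F^2/2}$. Let $\psi_1,\psi_2$ take values between $0$ and $1$ and vanish on matrices of norm above $4\sqrt p$. Let $\mathcal B$ be the set of $k\times k$ matrices with all singular values between $\sigma$ and $2\sigma$. Define*
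$$\mathcal I=\mathbf E[\psi_1(X)\psi_2(Z)\omega(M)],\qquad\mathcal I_{\mathcal B}=\mathbf E[\psi_1(X)\psi_2(Z)\omega(M)\mathbf 1_{\mathcal B}(M)].$$
*If $\mathcal I_{\mathcal B}\ge e^{-\delta kp}$, then $\log(\mathcal I/\mathcal I_{\mathcal B})\ge\sigma k^{3/2}/4-O(k^2\ell)$.*

*Proof.* **Step 1: leave $k$ columns empty.** Let
$$X^\circ=[X_1,0,X_2]\,O,\qquad Z^\circ=[Z_1,0,Z_2]\,O,\qquad M^\circ=M_0+k^{-1/2}X^\circ Z^{\circ T}.$$
Here $O$ is a uniform orthogonal matrix and the zero blocks have $k$ columns. The other blocks are independent and standard Gaussian, with $\lfloor(p-k)/2\rfloor$ or $\lceil(p-k)/2\rceil$ columns. Define $\mathcal J$ as $\mathcal I_{\mathcal B}$, with $X^\circ,Z^\circ$ in place of $X,Z$.

Apply (G5) to the matrix obtained by stacking $X$ and $Z$. Its Gram determinant is at most $(32p)^{2k}$ wherever $\psi_1\psi_2\ne0$. Therefore
$$\mathcal J\ge(32p)^{-k^2}\mathcal I_{\mathcal B}\ge e^{-1.5\delta kp}.\tag{B.1}$$

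Let $\mathcal D=(O,Z_1,X_2,X_1Z_1^T,X_2Z_2^T)$. It determines $M^\circ$, and $X_1$ and $Z_2$ are independent given $\mathcal D$. For $x,z\in\mathbb R^{k\times k}$, put
$$\beta_1(x)=\mathbf E[\psi_1([X_1,x,X_2]O)\mid\mathcal D],\qquad\beta_2(z)=\mathbf E[\psi_2([Z_1,z,Z_2]O)\mid\mathcal D].$$
Then
$$\mathcal J=\mathbf E[\beta_1(0)\beta_2(0)\omega(M^\circ)\mathbf 1_{\mathcal B}(M^\circ)],\qquad\mathcal I=\mathbf E\iint\beta_1(x)\beta_2(z)\,\omega(M^\circ+k^{-1/2}xz^T)\,d\gamma(x)\,d\gamma(z).\tag{B.2}$$
Let $\mathbb P$ be the probability measure obtained by weighting with $\psi_1(X^\circ)\psi_2(Z^\circ)\omega(M^\circ)\mathbf 1_{\mathcal B}(M^\circ)/\mathcal J$. Write $\bar\beta_j=\int\beta_j\,d\gamma$ and $\rho_j=\beta_j\gamma/\bar\beta_j$.

**Step 2: the empty columns can be filled almost freely.** We claim that, for each $j\in\{1,2\}$, with $\mathbb P$-probability at least $0.9$,
$$\mathrm{KL}(\rho_j\|\gamma)\le\frac{k^2}{1000},\qquad\int\|x\|^4d\rho_j=O(k^2),\qquad\bar\beta_j\ge p^{-2k^2}\beta_j(0).\tag{B.3}$$
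By symmetry, take $j=1$.

Let $V$ be the image under $O$ of the space of row vectors $\ker Z_1\oplus\mathbb R^k\oplus0$. Its dimension $\nu$ satisfies $0.49p\le\nu\le p$. Decompose $X^\circ=X^\perp+\Xi^\circ$, with rows in $V^\perp$ and $V$, respectively. The rows of $Z^\circ$ lie in $V^\perp$, so $\mathcal G=(V,X^\perp,Z^\circ)$ determines $M^\circ$. Let $W$ be the frame in $V$ formed by the middle $k$ rows of $O$.

Before weighting, rotational invariance shows that, given $\mathcal G$, the frame $W$ is uniform in $V$ and $\Xi^\circ$ is standard Gaussian on $V$ subject to $\Xi^\circ W=0$. Put
$$\psi(\Xi)=\psi_1(X^\perp+\Xi),\qquad\beta^\circ=\mathbf E[\psi(\Xi^\circ)\mid\mathcal G].$$
Then $\bar\beta_1=\int\psi\,d\gamma$, and $\rho_1$ is the image of $\rho=\psi\gamma/\bar\beta_1$ under $\Xi\mapsto\Xi W$. Under $\mathbb P$, given $\mathcal G$, the law of $\Xi^\circ$ is weighted by $\psi/\beta^\circ$, and $W$ is a uniform frame in $V\cap\ker\Xi^\circ$. The marginal density of $W$, relative to uniform frames in $V$, is $\beta_1(0)/\beta^\circ$.

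By (B.1), $\mathbb P\{\beta^\circ<e^{-2\delta kp}\}\le e^{-2\delta kp}/\mathcal J=o(1)$. Fix $\mathcal G$ with $\beta^\circ\ge e^{-2\delta kp}$. The negative moment of order $\lfloor\nu/4\rfloor$ in (G5) shows that $\det(\Xi^\circ\Xi^{\circ T})<1$ has unweighted probability at most $e^{-kp/10}$. The density formula then gives
$$\beta^\circ\le p^{k^2/2}\bar\beta_1+e^{-kp/10},\qquad\text{so}\qquad\bar\beta_1\ge\tfrac12p^{-k^2/2}\beta^\circ.\tag{B.4}$$
Hence $\mathrm{KL}(\rho\|\gamma)\le\log(1/\bar\beta_1)\le3\delta kp$.

The conditional mean of $WW^T$ is at most $k/(\nu-k)$ times the identity. By (G4), the conditional mean of $\mathrm{KL}(\rho_1\|\gamma)$ is at most $7\delta k^2$. Next, $\|\Xi\|\le4\sqrt p$ holds $\rho$-almost surely. For any such $\Xi$, each bilinear form of $\Xi W$ in unit vectors is sub-Gaussian with parameter $O(1)$. A net argument bounds the conditional mean of $\|\Xi W\|^4$ by $O(k^2)$. By Markov's inequality, each of the first two properties in (B.3) holds with conditional probability at least $0.99$.

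For the third property, let $\mathcal W$ be the set of frames with $\beta_1(0)>e^{13k^2}\beta^\circ$. Its uniform measure is at most $e^{-13k^2}$. Suppose that $\mathbb P(W\in\mathcal W\mid\mathcal G)\ge0.01$. Put $t=\lfloor\nu/(4k)\rfloor\ge p/(10k)$. Draw $tk$ independent standard Gaussian vectors in $V\cap\ker\Xi^\circ$, and orthonormalize them separately in $t$ groups of $k$. By Jensen's inequality, all $t$ frames belong to $\mathcal W$ with $\mathbb P$-probability at least $100^{-t}$. The unweighted probability is therefore at least $\beta^\circ100^{-t}$.

Without weighting, the kernel is a uniform subspace of codimension $k$. The $tk$ vectors thus have the law in (G5) with $r=tk$. The second moment of its density is
$$\prod_{\mu=\nu-tk+1}^{\nu}\frac{\mathbf E(\chi_\mu^2)^{-k}}{(\mathbf E(\chi_\mu^2)^{-k/2})^2}\le\prod_\mu\Big(\frac\mu{\mu-2k}\Big)^k\le e^{k^2}.$$
By (G1), $(\beta^\circ100^{-t})^2\le e^{k^2-13k^2t}$. This contradicts $\beta^\circ\ge e^{-2\delta kp}\ge e^{-20\delta k^2t}$. Together with (B.4), this proves (B.3).

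**Step 3: fill the columns so as to shrink $M^\circ$.** Fix $\mathcal D$ such that $M^\circ\in\mathcal B$ and (B.3) holds for both $j$. Let $M^\circ=U_1\Sigma U_2^T$ be a singular value decomposition. Choose standard Gaussian $\hat x,\hat z$ such that corresponding entries of $U_1^T\hat x$ and $U_2^T\hat z$ form independent Gaussian pairs with correlation $-1/2$. Their mutual information is at most $k^2$, and
$$\mathbf E\operatorname{tr}(\hat x^TM^\circ\hat z)\le-\sigma k^2/2.$$
Using (G3), extend them to a Markov chain $x,\hat x,\hat z,z$ with $x\sim\rho_1$, $z\sim\rho_2$, and both $\mathbf E\|x-\hat x\|_F^2$ and $\mathbf E\|z-\hat z\|_F^2$ at most $k^2/500$. Since $\|M^\circ\|\le2\sigma$, Cauchy–Schwarz gives
$$\mathbf E\operatorname{tr}(x^TM^\circ z)\le-\frac{\sigma k^2}2+2\sigma k^2\Big(\frac2{\sqrt{500}}+\frac1{500}\Big)\le-\frac{\sigma k^2}4.$$
Also, $\mathbf E\|xz^T\|_F^2\le k\,\mathbf E\|x\|^2\|z\|^2=O(k^3)$. By data processing, the joint law of $(x,z)$ has relative entropy at most $k^2$ with respect to $\rho_1\otimes\rho_2$. The Gibbs variational inequality yields
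$$\log\iint\frac{\omega(M^\circ+k^{-1/2}xz^T)}{\omega(M^\circ)}\,d\rho_1\,d\rho_2\ge\frac{\sigma k^{3/2}}4-O(k^2).$$
Such $\mathcal D$ have $\mathbb P$-probability at least $0.8$. By (B.2) and (B.3),
$$\mathcal I\ge0.8\,p^{-4k^2}e^{\sigma k^{3/2}/4-O(k^2)}\mathcal J,$$
and (B.1) completes the proof. ∎

We now prove Proposition 3.4. Put $\tilde A=AD^{-1}$ and $\tilde C=(C-B_0)D^{-1}$, so that $\tilde B=\tilde C+k^{-1/2}E\tilde A$. When $\|A\|\le3\sqrt p$, we have $\|\tilde A\|\le4\sqrt p$, and the density of $\tilde A$ relative to $\gamma$ is at most $\exp(8\theta^2k'p)\le e^p$. On the event in the proposition, the entries of $\tilde C$ are at most $d^2$ in absolute value.

The $a\times b$ frames have a $d^{-2}$-net of size $e^{O(ab\ell)}$. Round $Q$ to such a net. Classify the inputs with $\|A\|,\|E\|\le3\sqrt p$ by their transcript and rounded $Q$. The classes are disjoint *rectangles*: each is the product of a set of $\tilde A$ and a set of $(E,\tilde C)$. Their number is $e^{O(T_0+nk'\ell)}=e^{o(kp)}$.

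The interval from $\sigma_0$ to $6\sqrt n$ is covered by $2\ell$ intervals with endpoint ratio $1.5$. On the event in the proposition, one of them contains $k$ singular values. Round the corresponding singular frames to nets. We obtain $n\times k$ frames $Q',Y'$ and a number $\sigma\ge0.9\sigma_0$ such that $Q'^T\tilde BY'\in\mathcal B$. For a given rectangle there are $e^{O(kk'\ell)}=e^{O(k^2\ell^3)}$ possible triples $(Q',Y',\sigma)$.

Fix a rectangle $\mathcal R$ and a triple. Change bases so that $Q'$ and $Y'$ select the first $k$ coordinates. Let $X$ be the first $k$ rows of $E$, and $Z^T$ the first $k$ columns of $\tilde A$. Hold the other rows, the other columns and $\tilde C$ fixed. The density factor $\exp(-\|\tilde C+k^{-1/2}E\tilde A\|_F^2/2)$ splits over four blocks:

- The upper left block gives $\omega(M)$.
- The upper right block depends only on $X$.
- The lower left block depends only on $Z$.
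- The lower right block is constant.

Absorb the two off-diagonal factors, the two indicators of $\mathcal R$, and $e^{-p}$ times the density of $\tilde A$ into $\psi_1$ and $\psi_2$. Lemma B.1 gives
$$\mathcal I_{\mathcal B}\le e^{-k^2\ell^4/5}\mathcal I+e^{-\delta kp}.$$
Now integrate over the variables held fixed, with the entries of $\tilde C$ bounded by $d^2$. With its Gaussian normalization, the lower right factor integrates to at most one. The other entries of $\tilde C$ range over a volume of at most $(2d^2)^{2kn}=e^{o(kp)}$. This rectangle and triple therefore contribute at most
$$e^{-k^2\ell^4/5}\,\mathbf P(\mathcal R)+e^{-\delta kp/2}.$$
Summing over triples and disjoint rectangles gives at most $e^{-k^2}$. ∎

## Appendix C. Proof of Theorem 3.1

Suppose that a protocol has cost $T\le mkd/\ell$. Give the data of worker $0$ to the master. By Lemma 3.3, we can fix the random string so that the output satisfies (3.2) with probability at least $0.65$. We derive a contradiction.

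Let $\Omega$ collect all variables in Section 3.1 except the initial lists and the overwritten positions. For $r\in[1,K+1]$, let $\mathbf P_r$ describe the run when only the stages before $r$ are planted. The true instance corresponds to $\mathbf P_{K+1}$.

Write $U_i=(E_i,C_i)$. For a transcript $\pi$ of link $i$, let $q_i(\pi)$ be the probability, given $U_i$ and over unplanted lists, that worker $i$ answers the master's bits in $\pi$ as $\pi$ prescribes. When $q_i(\pi)>0$, denote by $R_{i,\pi}(v)$ the factor by which this probability changes if $v$ is planted in $\mathcal L_i$. Define
$$\mathcal S_i(\pi)=\bigcup_{\pi'}\{v:R_{i,\pi'}(v)<1-1/d\}.$$
The union runs over all $\pi'$ that extend a prefix of $\pi$ by one step, have length at most $T_1$, and satisfy $q_i(\pi')\ge8^{-T_1}$. Define $\mathcal S_i'(\pi)$ in the same way for $\mathcal L_i'$, and define the closed set
$$\mathcal T_i(\pi)=\big\{z:\ \gamma\{g:(z+g)/\sqrt2\in\mathcal S_i(\pi)\}\ge1/d\big\}.$$
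These sets depend only on $U_i$ and the first $T_1$ steps of $\pi$, and they grow along a run. Worker $i$ is *$r$-open* when $z_{i,r}(\theta)$ belongs to its current set $\mathcal T_i$.

**Lemma C.1.** *The sets $\mathcal S_i(\pi)$ and $\mathcal S_i'(\pi)$ have Gaussian measure at most $d^{-11}$. The points within distance $1$ of $\mathcal T_i(\pi)$ have Gaussian measure at most $d^{-8}$.*

*Proof.* The measure $R_{i,\pi'}\gamma$ is the law of a uniform entry of $\mathcal L_i$, conditioned on the answers in $\pi'$. Convexity and superadditivity of relative entropy give
$$\mathrm{KL}(R_{i,\pi'}\gamma\|\gamma)\le N^{-1}\log(1/q_i(\pi'))\le3T_1/N.$$
By Pinsker's inequality, each of the at most $4T_1$ sets in the union has measure at most $d\sqrt{1.5T_1/N}$. This proves the first claim. If $z$ is within distance $1$ of $\mathcal T_i(\pi)$, then (G1) shows that $(z+g)/\sqrt2\in\mathcal S_i(\pi)$ with probability at least $1/(ed^2)$. Markov's inequality gives the second claim. ∎

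Let $t_r$ be the first time, possibly $0$ or $\infty$, at which one of the following holds for stage $r$:

- (i) worker $i_r$ is $r$-open;
- (ii) $v_r\in\mathcal S_{i_r}$;
- (iii) $w_r\in\mathcal S'_{i_r'}$;
- (iv) link $i_r$ or link $i_r'$ has carried $T_1$ steps.

Put $\tau_r=\min_{s\ge r}t_s$, so that $\tau_1\le\dots\le\tau_K$.

**Lemma C.2.** *The joint laws of $\Omega$ and the transcript stopped at $\tau_r$, under $\mathbf P_r$ and under $\mathbf P_{K+1}$, differ by at most $3K/d$ in total variation.*

*Proof.* Fix $\Omega$ with distinct planted indices. The workers' lists are independent, so the probability of a transcript factors over the links. Passing from $\mathbf P_r$ to $\mathbf P_{K+1}$ multiplies it by at most $2K$ planting factors.

At the stopping time, each affected link transcript has length at most $T_1$. It is either empty or a one-step extension of a transcript at which the planted vector was outside its set. Its factor is therefore at least $1-1/d$, unless $q_i<8^{-T_1}$. There are at most $2\cdot4^{T_1}$ link transcripts of this length, so the exception has $\mathbf P_r$-probability at most $4K2^{-T_1}$. Indices collide with probability at most $4K^2/m$. Adding these terms to $2K/d$ proves the claim. ∎

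**Lemma C.3.** *For stage $r$, the following bounds hold over the whole run.*

1. *Under $\mathbf P_r$, the probability that (iii), (iv), or (ii) without (i) ever holds is $O(1/d)+2T/(mT_1)$.*
2. *For $r\ge2$, under $\mathbf P_{r-1}$, the probability that (i) or (ii) ever holds is $O(1/d)$.*

*Proof.* **Part 1.** Under $\mathbf P_r$, the run is independent of $i_r,i_r'$ and $g_r$. At most $T/T_1$ links carry $T_1$ steps, which handles (iv). At the last time when (i) fails, (ii) has probability below $1/d$ over $g_r$, by the definition of $\mathcal T_{i_r}$. Monotonicity of the sets then handles (ii) without (i).

For (iii), condition on $i_r'=i'$, on $U_{i'}$, and on $e_1,\dots,e_r$. For a fixed $\pi$ and $i\ne i'$, consider the probability that $w_r\in\mathcal S'_{i'}(\pi)$, given $B_i$ and $i_r=i$. As functions of the $B_i$, these are independent variables between $0$ and $1$ with mean at most $d^{-11}$. By Hoeffding's inequality, their average exceeds $2/d$ with probability at most $e^{-m/d^2}$. Since $m/d^2=\Omega(d^3)$, a union bound covers all $2\cdot4^{T_1}$ transcripts.

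Given the run and the matrices $B_i$, the variables $i_r$, $G_{i_r}e_r$, $g_r$, $\xi_r$ and $\tilde e_{r+1}$ retain their original laws. Here we use that $e_r$ is orthogonal to the earlier keys. Hence (iii) has probability $O(1/d)$.

**Part 2.** Condition on $i_r=i$ and $e_1,\dots,e_{r-1}$. Let $\Pi$ project onto the orthogonal complement of these keys, and let $n'\ge n-K$ be its rank. Fix $s\in\{\sin\theta,\sqrt u\}$ and a set $\mathcal A$ with $\gamma(\mathcal A)\le d^{-8}$. Define
$$\Phi(B)=\mathbf P\{sBe+\sqrt{1-s^2}\,g\in\mathcal A\},$$
where $e$ is a uniform unit vector in the range of $\Pi$ and $g$ is standard Gaussian. Given $B_i$, $U_i$ and the run under $\mathbf P_{r-1}$, the probabilities of (i) and (ii) have this form, with $\mathcal A$ the final $\mathcal T_i$ or $\mathcal S_i$.

Define $\Phi'$ by replacing $e$ with $\varrho e$, where $n'\varrho^2$ is an independent $\chi^2_{n'}$ variable. Thus $\Phi'(B)$ is the measure of $\mathcal A$ under the centered Gaussian law with covariance
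$$\Sigma_B=(1-s^2)I+s^2B\Pi B^T/n'.$$
Suppose $\|B\|\le3\sqrt n$. Apply (G1) for each $(\varrho,e)$, and use $\mathbf E\exp(18\theta^2n(\varrho-1)^2)\le2$. This gives $\Phi(B)^2\le2\Phi'(B)$ and $\Phi'(B)^2\le2\Phi(B)$.

Since $\mathbf E\Phi(B)=\gamma(\mathcal A)$, the matrices $B'$ with $\|B'\|\le3\sqrt n$ and $\Phi(B')\le4d^{-8}$ have measure at least $1/2$. If $\|B-B'\|_F\le\sqrt n/(100\theta^2)$ for such a $B'$, then $\|\Sigma_B-\Sigma_{B'}\|_F\le0.07$. By (G1), $\Phi'(B)^2\le2\Phi'(B')$, and hence $\Phi(B)\le3/d$. Therefore (G2) gives
$$\gamma\{B:\|B\|\le3\sqrt n,\ \Phi(B)>3/d\}\le e^{-\Omega(n/\theta^4)}.\tag{C.1}$$

The relevant sets $\mathcal A$ depend on $U_i$, which is correlated with $B_i$. Compare the true law with the one in which $C_i=-k^{-1/2}E_iA$, so that $U_i$ is independent of $B_i$. Given $B_i$ and $E_i$, the log-likelihood ratio has law $N(\kappa/2,\kappa)$ under the true law, where $\kappa=k\|(E_iE_i^T)^{-1/2}B_i\|_F^2$. Outside an event of probability $e^{-\Omega(n)}$, we have $\|B_i\|\le3\sqrt n$, $\kappa\le kd$, and a likelihood ratio of at most $e^{kd}$.

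By (C.1), the probability that $\Phi(B_i)>3/d$ for the set of some link transcript is at most
$$e^{-\Omega(n)}+O\big(e^{kd}4^{T_1}\big)e^{-\Omega(n/\theta^4)}.$$
By (3.1), this is $e^{-\Omega(n)}$. ∎

**Lemma C.4.** *For each $r\in[1,K]$, with $\mathbf P_{K+1}$-probability at least $1/2$, the time $\tau_r$ is finite and at least $m/10$ workers are $r$-open at that time.*

*Proof.* By Lemma C.2, we can transfer the first part of Lemma C.3 to $\mathbf P_{K+1}$ up to time $\tau_r$, and the second part up to time $\tau_{r-1}$. Over all stages, the excluded events have total probability
$$O(K^2/d)+2KT/(mT_1)=o(1).$$
Suppose that none of them occurs and $\tau_r<\infty$. If $\tau_r=t_s$ for some $s>r$, then $\tau_{s-1}=\tau_s=t_s$. All four conditions for stage $s$ are excluded at that time, a contradiction. Thus $\tau_r=t_r$, and worker $i_r$ is $r$-open at time $\tau_r$.

Under $\mathbf P_K$, given the run, $e_{K+1}$ is uniform on the unit sphere of a space of dimension $n-K$. So (3.2) has probability $o(1)$. By Lemma C.2, $\tau_K$ is finite with $\mathbf P_{K+1}$-probability at least $0.65-o(1)$.

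Finally, under $\mathbf P_r$, order the workers by the time at which they become $r$-open, breaking ties by index. This order is independent of $i_r$. The probability that $i_r$ is $r$-open while fewer than $m/10$ workers are is therefore at most $1/10$. Another application of Lemma C.2 proves the claim. ∎

The next lemma turns openness into a direction along which a Gaussian vector is unusually large. Let $\eta_\pi(z)$ be the unit vector from $z$ towards a measurably chosen nearest point of $\mathcal T_i(\pi)$. Use a fixed unit vector if that set is empty or contains $z$. Write
$$\dot z_{i,r}(\varphi)=(\cos\varphi\,B_i-\sin\varphi\,G_i)e_r,\qquad\varphi_j=j\theta/n.$$

**Lemma C.5.** *Suppose that $\|B_i\|,\|G_i\|\le3\sqrt n$, that $z_{i,r}(\theta)\in\mathcal T_i(\pi)$, and that $\operatorname{dist}(G_ie_r,\mathcal T_i(\pi))\ge1$. Then some $j\in[1,n]$ satisfies*
$$\langle\eta_\pi(z_{i,r}(\varphi_j)),\,\dot z_{i,r}(\varphi_j)\rangle\ge\frac1{4\theta}=8\sigma_0.$$

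*Proof.* Abbreviate the three vectors by $z_j,\dot z_j,\eta_j$. Let $\delta_j=\operatorname{dist}(z_j,\mathcal T_i(\pi))$ and
$$\Delta_j=z_j-z_{j-1}=\sin(\theta/n)\,\dot z_j+(1-\cos(\theta/n))\,z_j.$$
Then $\|\Delta_j\|\le6\theta/\sqrt n$. Since $z_j+\delta_j\eta_j\in\mathcal T_i(\pi)$,
$$\delta_{j-1}^2-\delta_j^2\le2\delta_j\langle\eta_j,\Delta_j\rangle+\|\Delta_j\|^2.$$
We have $\delta_0\ge1$ and $\delta_n=0$. Sum over the indices after the last one with $\delta_j\ge1$. If the claim failed, the sum would give $1\le1/2+O(\theta^2)$. ∎

We now prove the theorem. Choose $i$ uniformly from $[1,m]$, independently of everything else. Let $J$ be the number of stages $r$ such that $\tau_r<\infty$ and $i$ is $r$-open at time $\tau_r$. Lemma C.4 gives $\mathbf EJ\ge K/20$, and hence
$$\mathbf P_{K+1}\{J\ge k'\}\ge1/20-1/\ell.\tag{C.2}$$
We show that this probability is $o(1)$. With probability $1-o(1)$, the following hold:

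1. Worker $i$ has no planted row, and its link carries at most $T_0$ steps.
2. $\|A\|,\|E_i\|\le3\sqrt p$ and $\|B_i\|,\|G_i\|\le3\sqrt n$.
3. Every $G_ie_r$ is at distance at least $1$ from the final set $\mathcal T_i$.
4. For all $r<s$, all $j$, and all link transcripts $\pi$ reached by time $\tau_r$, the vector $\eta=\eta_\pi(z_{i,r}(\varphi_j))$ satisfies $|\langle\eta,B_ie_s\rangle|\le\ell$ and $|\langle\eta,G_ie_s\rangle|\le\ell$.

The first property uses $T/(mT_0)\le\ell^{-1/2}$. The third follows from Lemma C.1, since $G_i$ does not influence the run when $i$ has no planted row. For the fourth, work under $\mathbf P_r$. There, $e_s$ is conditionally uniform on the unit sphere orthogonal to $e_1,\dots,e_r$. Given the norm bounds, each inequality fails with probability $e^{-\Omega(\ell^2)}$, and there are polynomially many of them. Lemma C.2 transfers this to $\mathbf P_{K+1}$, at a total loss of $O(K^2/d)$.

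Suppose that these properties hold and $J\ge k'$. Select stages $r_1<\dots<r_{k'}$ counted by $J$, and let $\pi_a$ be the link transcript at time $\tau_{r_a}$. Lemma C.5 provides indices $j_a$. Put
$$z_a=z_{i,r_a}(\varphi_{j_a}),\qquad\dot z_a=\dot z_{i,r_a}(\varphi_{j_a}),\qquad\eta_a=\eta_{\pi_a}(z_a),\qquad M_{ab}=\langle\eta_a,\dot z_b\rangle.$$
Then $M_{aa}\ge8\sigma_0$, and $|M_{ab}|\le2\ell$ for $b>a$.

Let $Y=[e_{r_1},\dots,e_{r_{k'}}]$, and let $Q$ be an $n\times k'$ frame whose range contains all $\eta_a$. Define $\tilde B$ by $\tilde Be_{r_a}=\dot z_a$, and by $\tilde B=B_i$ on the orthogonal complement of these keys. Then $\|\tilde B\|\le6\sqrt n$, and $M=\Gamma Q^T\tilde BY$ for a matrix $\Gamma$ with unit rows.

We claim that $Q^T\tilde BY$ has at least $k'/\ell$ singular values of size at least $\sigma_0$. Let $M'$ be the lower triangular part of $M$, including the diagonal. If the claim failed, $M'$ would be the sum of a matrix of rank at most $k'/\ell$ and a matrix of Frobenius norm at most
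$$\sqrt{k'}\sigma_0+2k'\ell\le2\sqrt{k'}\sigma_0.$$
Bound the largest $k'/\ell$ singular values of $M'$ by $\|M'\|\le6k'\sqrt n\le d$, and apply the arithmetic-geometric mean inequality to the rest. This gives
$$(8\sigma_0)^{k'}\le\det M'\le d^{k'/\ell}(3\sigma_0)^{k'}\le(6\sigma_0)^{k'},$$
a contradiction.

It remains to bound the probability of finding such a $Q$. Fix $i$ and the tuple $(r_a,j_a,|\pi_a|)_{a\le k'}$. There are at most $e^{O(k'\ell)}$ tuples. Condition on the keys, on planted indices different from $i$, on all lists, on the other workers' matrices $B_{i'},G_{i'},E_{i'}$, and on $z_1,\dots,z_{k'}$. The matrices $A,E_i,\tilde B$ remain independent and standard Gaussian. Moreover, $B_i=B_0+\tilde BD$, where
$$B_0=\sum_a\sin\varphi_{j_a}\,z_ae_{r_a}^T,\qquad D=I-\sum_a(1-\cos\varphi_{j_a})\,e_{r_a}e_{r_a}^T.$$
A party holding $A$ can now simulate the master and all other workers. Worker $i$ can compute $Q$ from $U_i$ and its transcript. Cut their conversation off after $T_0$ steps and apply Proposition 3.4. A union bound gives
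$$\mathbf P_{K+1}\{J\ge k'\}\le o(1)+e^{O(k'\ell)-k^2}=o(1),$$
which contradicts (C.2). Hence the cost exceeds $mkd/\ell$, and the theorem follows. ∎

## Appendix D. Proof of Corollary 3.2

Divide the hard instance by a power of two $\Lambda=\Theta(\sqrt K\ell)$, large enough that the point $x^\circ$ of Lemma 3.3 has residuals at most $1/2$. Assumption 2.2 still holds. In the first task, the output has residuals at most $\Lambda$ in the original scale. In the second task, $f(x^\circ)\le1$, so the output satisfies $f(x)\le2$. Its original residuals are then at most $(1+\sqrt2)\Lambda$. In both cases Lemma 3.3 gives (3.2), which is the only property of the output used in Appendix C. ∎

## Appendix E. Proof of Lemma 4.3

Consider the families of sets of workers
$$\{i:\max_ja_{ij}^T\Sigma a_{ij}>1\}\quad(\Sigma\text{ symmetric}),\qquad\{i:\|P_i\Delta\|>t\}\quad(\Delta\in\mathbb R^d,\ t\ge0).$$
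On $r$ workers, the first family has at most $(rd^c+1)^{d^2}$ traces, by counting sign patterns of affine functions of $\Sigma$. The second family consists of halfspaces in $P_i^TP_i$. Both have VC dimension $\tilde O(d^2)$. Hence $d^5$ uniform samples from any population of workers estimate all these frequencies within $1/d$, except with probability $e^{-\Omega(d)}$.

Initially all workers are active. In round $t$, the master samples $d^5$ active workers and collects their rows. It computes a matrix $P$ satisfying (4.1) for these rows, and sets $H_t=P^TP+d^{-2c}I$. Every sampled row satisfies $a^TH_t^{-1}a\le1$. Thus all but a $1/d$ fraction of the active workers satisfy this bound for every row.

The master sends each active worker $\ell^3$ vectors $H_t^{-1/2}g$, with independent standard Gaussian $g$, using $O(\ell)$ bits per entry. From them, the workers estimate every $a^TH_t^{-1}a$ up to a factor $2$ and an additive error $1$. The failure probability is $e^{-\Omega(\ell^3)}$ per row. A worker becomes inactive if all its estimates are at most $3$, in which case its true values are at most $8$. After $\ell+1$ rounds, no worker is active.

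Let $H$ be $8\sum_tH_t$ plus the average of $P_i^TP_i$ over the first sample. The master can compute these $P_i$ from the collected rows. The left inequality in (4.2) follows from the deactivation rule. The right one follows from (4.1) and Assumption 2.2. For (4.3), integrate the frequency estimates for the second family over $0\le t\le1$. The sample average of $\|P_i\Delta\|$ is at most $\|\Delta\|_H$ by Cauchy–Schwarz. The total cost is $\tilde O(md)+d^{O(1)}$. ∎

## Appendix F. Proof of Lemma 4.4

Put $\lambda=1/R$. Below, $\xi'$ denotes quantities bounded by $(LR)^{O(1)}\xi$.

**One group.** Given $y$, let $g(x)=f(x)+\lambda\|x-y\|^2/2$, with minimizer $y^+$. Its gradient is $2L$-Lipschitz. Put $a_s=s/(4L)$, $A_s=\sum_{j\le s}a_j$ and $\alpha_s=a_s/A_s=2/(s+1)$. Starting from $\bar x_0=\bar z_0=y$, run $S=\lceil40L/\lambda\rceil$ steps of
$$q_s=(1-\alpha_s)\bar x_{s-1}+\alpha_s\bar z_{s-1},\qquad\bar z_s=\bar z_{s-1}-a_s\tilde\nabla g(q_s),\qquad\bar x_s=(1-\alpha_s)\bar x_{s-1}+\alpha_s\bar z_s,$$
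where $\tilde\nabla$ is the inexact gradient. Smoothness, convexity and $2La_s^2\le A_s$ give
$$A_sg(\bar x_s)\le A_{s-1}g(\bar x_{s-1})+a_sg(y^+)+a_s\langle\nabla g(q_s),\bar z_s-y^+\rangle+\tfrac12\|\bar z_s-\bar z_{s-1}\|^2.$$
Hence $\Psi_s=A_s(g(\bar x_s)-g(y^+))+\|\bar z_s-y^+\|^2/2$ satisfies $\Psi_s\le\Psi_{s-1}+a_s\xi\sqrt{2\Psi_s}$. It follows that
$$\sqrt{2\Psi_s}\le\rho:=\|y-y^+\|+2A_S\xi.$$
All points of the group lie within $\rho$ of $y^+$. The path $q_1,\dots,q_S,\bar x_S$ therefore has length $O(\rho\sum_s\alpha_s)=O(\rho\log S)$.

At $x=\bar x_S$ we have $g(x)-g(y^+)\le4L\rho^2/S^2$. Thus $\|\nabla g(x)\|\le\lambda\rho/10$ and $\|x-y^+\|\le\rho/10$. Make one last query at $x$. With $\delta=\|x-y\|$, we obtain
$$\rho\le\tfrac{10}9\delta+\xi',\qquad\|\tilde\nabla f(x)+\lambda(x-y)\|\le\lambda\delta/9+\xi'.\tag{F.1}$$

**The sequence of groups.** Start with $z_0=x_0$ and $W_0=R^2$. Choose $w_t>0$ such that $\lambda w_t^2=W_t:=W_{t-1}+w_t$. Put
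$$y_t=(W_{t-1}x_{t-1}+w_tz_{t-1})/W_t.$$
Let $x_t$ be the output of the group started at $y_t$, and set $z_t=z_{t-1}-w_t\tilde\nabla f(x_t)$. Write $\delta_t=\|x_t-y_t\|$ and
$$\Phi_t=W_t(f(x_t)-f(x^\star))+\|z_t-x^\star\|^2/2.$$
Convexity at $x_t$, followed by (F.1), gives
$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le\frac{W_t}{2\lambda}\Big(\|\tilde\nabla f(x_t)+\lambda(x_t-y_t)\|^2-\lambda^2\delta_t^2\Big)+\xi\big(W_t\delta_t+w_t\|z_{t-1}-x^\star\|\big)\\&\le-\frac{\lambda W_t\delta_t^2}4+\xi'\big(1+\sqrt{\Phi_{t-1}}\big).\end{aligned}$$
Run $t^\star=\lceil\sqrt{12R/\varepsilon}\rceil$ groups. Since $\Phi_0\le2.5R^2$, a sufficiently small $\xi=(LR)^{-O(1)}$ gives, by induction,
$$\Phi_t+\sum_{j\le t}\lambda W_j\delta_j^2/4\le3R^2\qquad(t\le t^\star).$$
Also, $\sqrt{W_t}-\sqrt{W_{t-1}}\ge1/(2\sqrt\lambda)$, so $W_t\ge Rt^2/4$. This proves the accuracy claim.

Since $W_t\ge R^2$, we have $\sum_t\delta_t^2\le12R$, and therefore $\sum_t\delta_t=O(R^{3/4})$. Together with (F.1), this bounds the total path length. Finally, $\|z_t-x^\star\|\le\sqrt6R$ and $y_t$ is a convex combination of $x_{t-1}$ and $z_{t-1}$. All queries thus lie within $O(R+\sum_t\delta_t)=O(R)$ of $x_0$. ∎

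## Appendix G. Proof of Theorem 4.1

First apply Lemma 4.3. The protocol then runs in phases, beginning at $x=0$. A phase starts by sending its initial point $x_0$ to all workers and collecting $F(x_0)$. If $F(x_0)\le d^{-c}$, the protocol stops. Otherwise the phase returns $x$ with
$$F(x)\le F^\star+(\varepsilon/2)F(x_0).\tag{G.1}$$
Since $F(0)\le d^c$, at most $2c\ell$ phases give a $(1+\varepsilon)$-approximate solution.

Within a phase, rescale $x$ and the offsets so that $F(x_0)=1$. Let $\beta=\varepsilon/(8\log(2md^c))$ and
$$Z_i(x)=\sum_{j,\pm}e^{\pm(\langle a_{ij},x\rangle-b_{ij})/\beta},\qquad f(x)=\beta\log\sum_iZ_i(x).$$
Then $F\le f\le F+\varepsilon/8$. By (4.2), $f$ is $(1/\beta)$-smooth in the $H$-norm, and its minimizer is within $R=\tilde O(\sqrt d)$ of $x_0$.

Apply Lemma 4.4 with accuracy $\varepsilon/4$. There are $\tilde O(d^{1/4})$ groups, $\tilde O(d^{3/4})$ queries, and a total movement of $\tilde O(d^{3/8})$ within groups. All transmitted quantities are bounded by $d^{O(1)}$ with high probability. Rounding queries, messages and the output to $O(\ell)$ bits per entry makes the rounding errors smaller than any required inverse polynomial. Hence (G.1) holds if the gradients are accurate enough.

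**Sending a query.** Put $\varrho=\beta\sqrt b/(4\ell^2)=\tilde\Theta(d^{1/8})$. If $x$ is the first query of a group, or if $\|S_iP_i(x-x^{(i)})\|>\varrho$, the master sends $x$ to worker $i$ and resets $x^{(i)}=x$. Otherwise it sends $S_iP_i(x-x^{(i)})$.

For fixed vectors $\phi,\psi$, except with probability $e^{-\Omega(\ell^4)}$,
$$|\langle S_i\phi,S_i\psi\rangle-\langle\phi,\psi\rangle|\le\ell^2b^{-1/2}\|\phi\|\|\psi\|.\tag{G.2}$$
Assume for now that (G.2) holds for $\psi=P_i(x-x')$ and $\phi\in\{\psi,\phi_{ij}\}$, for all $i,j$ and all pairs of queries $x,x'$. Every worker then knows all its residuals within $\beta$. With $O(\ell)$ bits, it reports an integer $\log\tilde Z_i$ such that $\tilde Z_i$ is within a factor $e^2$ of $Z_i(x)$.

**Obtaining a gradient.** The master samples a worker with probability proportional to $\tilde Z_i$ and sends it $x$. The worker accepts with probability $Z_i(x)/(e^2\tilde Z_i)\ge e^{-4}$. If it accepts, it returns a signed row, chosen proportionally to its term in $Z_i(x)$. This exchange does not change $x^{(i)}$.

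Each accepted row has exactly the distribution given by the terms of $\sum_iZ_i(x)$. Its mean is $\nabla f(x)$, and its dual norm is at most $1$ by (4.2). Averaging $d^{O(1)}$ samples gives the accuracy required by Lemma 4.4, with failure probability $e^{-\Omega(\ell^2)}$.

To justify the assumption on (G.2), consider an ideal run that draws rows directly from these distributions. Its queries are independent of the sketches. A union bound over $e^{O(\ell^2)}$ inequalities shows that (G.2) holds along this run with probability $1-e^{-\Omega(\ell^4)}$. The actual run can be coupled to agree with the ideal run until one of these inequalities fails.

**Counting bits.** A reset inside a group implies $\|P_i(x-x^{(i)})\|\ge\varrho/2$. By the triangle inequality, worker $i$ has at most
$$\sum_\Delta\min\{1,2\|P_i\Delta\|/\varrho\}$$
such resets, where $\Delta$ runs over the increments within groups. By (4.3), the average over workers is at most
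$$\tilde O(d^{3/8})/\varrho+\tilde O(d^{3/4})/d=\tilde O(d^{1/4}).$$
The starts of groups add $\tilde O(d^{1/4})$ resets per worker. Thus the resets cost $\tilde O(md^{5/4})$ bits, as does uploading the matrices $S_iP_i$. The sketched queries and their answers cost $\tilde O(mb\,d^{3/4})=\tilde O(md)$. Rejection sampling costs $d^{O(1)}$ with high probability. Summing over the $O(\ell)$ phases, and aborting if the budget is exceeded, proves the theorem. ∎

## References

[1] S. Khirirat, H. R. Feyzmahdavian and M. Johansson, *Distributed learning with compressed gradients*, arXiv:1806.06573, 2018.

[2] M. Ghadiri, Y. T. Lee, S. Padmanabhan, W. Swartworth, D. P. Woodruff and G. Ye, *Improving the bit complexity of communication for distributed convex optimization*, STOC, 2024; arXiv:2403.19146.

[3] J. N. Tsitsiklis and Z.-Q. Luo, *Communication complexity of convex optimization*, J. Complexity, 1987.

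[4] S. Vempala, R. Wang and D. P. Woodruff, *The communication complexity of optimization*, SODA, 2020.

[5] D. Alistarh and J. H. Korhonen, *Towards tight communication lower bounds for distributed optimisation*, arXiv:2010.08222.

[6] Y. Li, H. Lin and D. P. Woodruff, *$\ell_p$-regression in the arbitrary partition model of communication*, COLT, 2023.

[7] Y. He, X. Huang and K. Yuan, *Unbiased compression saves communication in distributed optimization: when and how much?*, arXiv:2305.16297.

[8] A. Tyurin, *Proving the limited scalability of centralized distributed optimization via a new lower bound construction*, preprint, 2025.

[9] L. Condat, A. Maranjyan and P. Richtárik, *BiCoLoR: communication-efficient optimization with bidirectional compression and local training*, arXiv:2601.12400.

[10] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[11] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, NeurIPS, 2016.

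[12] N. Nisan and A. Wigderson, *Rounds in communication complexity revisited*, SIAM J. Comput., 1993.

[13] A. A. Razborov, *On the distributional complexity of disjointness*, Theoret. Comput. Sci., 1992.

[14] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, STOC, 2011.

[15] A. Chakrabarti and O. Regev, *An optimal lower bound on the communication complexity of gap-Hamming-distance*, SIAM J. Comput., 2012.

[16] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, 1986.

[17] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford, *A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions*, SODA, 2024.

[18] R. D. C. Monteiro and B. F. Svaiter, *An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods*, SIAM J. Optim., 2013.

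[19] A. Jambulapati, Y. P. Liu and A. Sidford, *Improved iteration complexities for overconstrained $p$-norm regression*, STOC, 2022.

[20] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, J. ACM, 1995.

[21] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[22] M. Talagrand, *Transportation cost for Gaussian and other product measures*, Geom. Funct. Anal., 1996.

[23] E. A. Carlen and D. Cordero-Erausquin, *Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities*, Geom. Funct. Anal., 2009.

[24] J. Lehec, *Representation formula for the entropy and functional inequalities*, Ann. Inst. H. Poincaré Probab. Statist., 2013.

[25] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.
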